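\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\epsilon}

\title{The Noise Exponents of the Geometric Median Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric median subspace (GMS) estimator of Zhang and Lerman minimizes $\sum_i\|Qx_i\|$ over symmetric matrices of unit trace. When the data move by $\eps$, the minimizer is known to move by $O(\sqrt\eps)$, while $O(\eps)$ has been observed. We ask which rates can actually occur. We prove that for every data set with a unique minimizer, the worst-case displacement has exact order $\eps^\alpha$, where $\alpha$ is one of
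\[
1,\quad \frac23,\quad \frac47,\quad \frac8{15},\quad\ldots,\quad \frac{2^d}{2^{d+1}-1}
\]
and $d$ is the dimension of the kernel of the minimizer. All these exponents occur, also for the estimated subspace. The rate is linear strictly above the threshold of exact recovery. At the threshold, with at least $2d$ inliers in general position, the exponent is always $2/3$, and a single cubic equation gives the leading term of the error on both sides of the transition. The classification extends to arbitrary sums of Euclidean norms.
\end{abstract}

\section{Introduction}

Robust subspace recovery seeks a low-dimensional subspace that contains part of a data set, the inliers, while ignoring the outliers. Convex methods can solve this problem exactly because their energies have a kink wherever a residual vanishes. The same kink makes their response to noise hard to determine, since the implicit function theorem does not apply.

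We study this response for the GMS estimator of \citet{ZL}. Given $\X=\{x_i\}_{i=1}^N\subset\R^D$, it is the minimizer $\hat Q$ of
\begin{equation}\label{eq:gms}
F(Q)=\sum_{i=1}^N\|Qx_i\|\quad\text{over}\quad \HH=\{Q\in\R^{D\times D}:Q=Q^T,\ \tr Q=1\}.
\end{equation}
The subspace is estimated by the kernel of $\hat Q$ or, for noisy data, by its bottom eigenvectors. Zhang and Lerman proved that noise of size $\eps$ moves $\hat Q$ by $O(\sqrt\eps)$. They report empirical errors of order $\eps$ in one place and of order $\sqrt\eps$ in another (\S2.7 and \S6.6 of their paper).

One might expect one of these two rates to be the truth. Consider, however, the outliers $(1,\pm1)$ and the noisy inliers $(\eps,\pm1)$ in $\R^2$. By symmetry the minimizer is diagonal, with entries $1-q$ and $q$. For $\eps\ll q\ll1$ the energy is
\[
2\sqrt{(1-q)^2+q^2}+2\sqrt{\eps^2(1-q)^2+q^2}\approx 2+q^2+\eps^2/q,
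\]
which suggests $q\sim(\eps^2/2)^{1/3}$. Theorem~\ref{thm:cubic} below confirms this. We are thus led to ask: \emph{which exponents can govern the response of GMS to noise, and what feature of the data selects the exponent?}

\subsection{Previous Work}

The square-root bound is Theorem 6 of \citet{ZL}, and their Theorem 8 gives the same rate in the smoothing parameter of their algorithm. They sketch a linear bound when $\hat Q$ has full rank, which excludes the setting of subspace recovery. \citet{CL} bound the sampling error of GMS, which is a different kind of perturbation. For Outlier Pursuit \citep{XCS} and REAPER \citep{LMTZ}, bounds linear in the noise are known under sufficient conditions for recovery. The bound for REAPER is inversely proportional to the margin by which its condition holds. We refer to \citet{LM} for a survey. Recently, \citet{LZ} analyzed Tyler's M-estimator exactly at its recovery threshold, for noiseless data.

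In general perturbation theory, quadratic growth gives square-root stability, and linear stability is tied to the solvability of a linearized problem \citep[Chapter 4]{BS}. For sums of Euclidean norms, \citet{FNT} showed that a unique minimizer has quadratic growth, and \citet{NPV} characterized linear stability of the associated recovery problems. We know of no earlier determination of the rates that lie between these two.

The construction in \S\ref{sec:order} is a form of facial reduction \citep{BW}. It is known that each step of such a reduction can cost a square root. This is the source of the exponents $2^{-k}$ in the error bounds of \citet{WP} for convex quadratic inequalities and of \citet{Sturm} for linear matrix inequalities, and our upper bounds rest on the same mechanism. Those results estimate the distance to a feasible set. Here we determine, from above and below and for every instance, the displacement of a minimizer under the restricted perturbations that noise in the data can produce.

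\subsection{This Work}

Let $\alpha_s=2^s/(2^{s+1}-1)$ and $d=\dim\ker\hat Q$. Our contributions are as follows.
\begin{enumerate}
\item We attach to each data set an integer $s\in\{0,\ldots,d\}$ and prove that its noise exponent is exactly $\alpha_s$. In particular, the square-root bound is never attained.
\item We realize every exponent, also for the estimated subspace. Thus $\alpha_d$ is the optimal exponent for $d$-dimensional subspaces, and $1/2$ is the optimal one that holds in all dimensions.
\item We prove linear dependence on the noise and on the smoothing parameter strictly above the recovery threshold. This covers the sufficient conditions of \citet{ZL}.
\item For inliers in general position, we find the direction and size of the error near the threshold, including the constant. At margin $\mu$ above the threshold, the noise is amplified by $1/\sqrt\mu$ rather than $1/\mu$.
\end{enumerate}
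All results concern a fixed data set and small noise. The constants in the two-sided bounds depend on the data and are not made explicit.

\subsection{Structure of This Paper}

The classification is stated in \S\ref{sec:rates}, and \S\ref{sec:threshold} applies it to subspace recovery. The proofs are collected in \S\ref{sec:proofs}, and \S\ref{sec:conclusion} mentions some remaining questions.

\section{Exact Rates of Stability for GMS}\label{sec:rates}

We formulate the problem in \S\ref{sec:form} and define the integer $s$ in \S\ref{sec:order}. The main theorem appears in \S\ref{sec:main}, and its extension to other energies in \S\ref{sec:general}.

\subsection{Problem Formulation}\label{sec:form}

Throughout, $D\ge2$, the data points are nonzero, and the minimizer $\hat Q$ is unique. We use two facts from \citet[Lemma 14 and Theorem 2]{ZL}. First, minimizers of \eqref{eq:gms} are positive semidefinite, so $\|\hat Q\|\le1$. Second, $F$ is strictly convex on $\HH$ if $\X$ is not contained in a union of two hyperplanes through the origin.

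Let $J_0=\{i:\hat Qx_i=0\}$. A \emph{noise} is a family $\xi=(\xi_i)_{i=1}^N$ with $\|\xi_i\|\le1$. We denote by $\tilde Q$ any minimizer over $\HH$ of
\begin{equation}\label{eq:noisy}
\sum_{i\notin J_0}\|Q(x_i+\eps\xi_i)\|+(1+\mu)\sum_{i\in J_0}\|Q(x_i+\eps\xi_i)\|.
\end{equation}
For $\mu=0$ this is GMS applied to the noisy data. The parameter $\mu$ rescales the points of the recovered subspace, and lets us move away from a borderline case.

Let $P$ be the orthogonal projector onto $\ker\hat Q$, let $P^\perp=I-P$, and let $\tilde P$ project onto the span of the bottom $d$ eigenvectors of $\tilde Q$. Write $\tilde Z=\tilde Q-\hat Q$, and let $\hat Q^+$ be the pseudoinverse. First-order perturbation theory \citep[Chapter II]{Kato} gives
\begin{equation}\label{eq:kato}
\tilde P-P=-\hat Q^+\tilde ZP-P\tilde Z\hat Q^++O(\|\tilde Z\|^2).
\end{equation}
Every upper bound for $\tilde Z$ is therefore also one for the subspace error.

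The relations $\lesssim$ and $\asymp$ hold for all sufficiently small $\eps>0$ and $|\mu|$. Their constants depend on the unperturbed problem, and on the noise when a noise has been fixed.

\subsection{The Order of a Data Set}\label{sec:order}

Let $E$ be the space of symmetric matrices of trace zero. With $a_i=\hat Qx_i$ and $A_iZ=Zx_i$, the energy $F(\hat Q+Z)$ becomes
\begin{equation}\label{eq:f}
f(Z)=\sum_{i=1}^N\|a_i+A_iZ\|,\qquad Z\in E.
\end{equation}
We write $AZ=(A_iZ)_{i=1}^N$, and we linearize the terms of $f$ in stages.

Let $I_0$ be the complement of $J_0$, and let $u_i=a_i/\|a_i\|$ for $i\in I_0$. Given a set $J_j$ and unit vectors $u_i$ for $i\notin J_j$, define
\[
G_j(r)=\sum_{i\notin J_j}\langle u_i,r_i\rangle+\sum_{i\in J_j}\|r_i\|,\qquad \Z_j=\{Z:G_j(AZ)=0\}.
\]
The function $G_0\circ A$ is the directional derivative of $f$ at its minimizer, so it is nonnegative. Suppose that $G_j\circ A\ge0$, so that $\Z_j$ is a convex cone, and put
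\[
I_{j+1}=\{i\in J_j: A_iZ\ne0\text{ for some }Z\in\Z_j\},\qquad J_{j+1}=J_j\setminus I_{j+1}.
\]
If $I_{j+1}$ is empty, we stop and set $m=j$. Otherwise, note that for $Z,Z'\in\Z_j$ and $i\in J_j$ the triangle inequality for $A_iZ+A_iZ'$ is an equality. Hence for $i\in I_{j+1}$ the nonzero vectors $A_iZ$, $Z\in\Z_j$, have a common direction, which we call $u_i$. By adding elements of the cone, we obtain $Z_{j+1}\in\Z_j$ with $A_iZ_{j+1}\ne0$ for all $i\in I_{j+1}$. Then
\begin{equation}\label{eq:limit}
G_{j+1}(r)=\lim_{\lambda\to\infty}G_j(r+\lambda AZ_{j+1})\le G_j(r).
\end{equation}
In particular $G_{j+1}\circ A\ge0$, and the construction continues.

By \eqref{eq:limit}, for every $b=(b_i)_{i=1}^N$ the value
\begin{equation}\label{eq:h}
h(b)=\inf_{Z\in E}G_j(AZ+b)
\end{equation}
is the same for all $j$, and a minimizer at stage $j$ remains one at later stages. The \emph{order} $s(b)$ is the first stage at which the infimum is attained. Lemma~\ref{lem:bounded} below shows that $s(b)\le m$. The order $s(\xi)$ of a noise is that of $(\hat Q\xi_i)_{i=1}^N$, and the order of the data set is $s(\X)=\max_\xi s(\xi)$.

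\subsection{The Possible Exponents}\label{sec:main}

For $\mu\ge0$ let
\[
\eta_s(\eps,\mu)=\min\Big\{\eps^{\alpha_s},\ \frac{\eps}{\mu^{1-2^{-s}}}\Big\},\qquad \alpha_s=\frac{2^s}{2^{s+1}-1},
\]
where the second entry is omitted if $\mu=0$.

\begin{theorem}\label{thm:main}
Assume that $\hat Q$ is the unique minimizer of \eqref{eq:gms}, and let $\mu\ge0$.
\begin{enumerate}
\item[(i)] The worst-case error satisfies $\sup_{\xi,\tilde Q}\|\tilde Q-\hat Q\|\asymp\eta_{s(\X)}(\eps,\mu)$.
\item[(ii)] For a fixed noise $\xi$, we have $\|\tilde Q-\hat Q\|\lesssim\eps$ if $s(\xi)=0$, and $\|\tilde Q-\hat Q\|\asymp\eta_{s(\xi)}(\eps,\mu)$ otherwise.
\item[(iii)] We have $s(\X)\le m\le d$. If the points $\{x_i\}_{i\in J_j}$ are linearly independent, then $s(\X)\le j$.
\end{enumerate}
\end{theorem}

The exponents have a simple explanation. Turning a residual of length $t$ through a displacement $t'\ll t$ costs about $t'^2/t$. Noise of order $s$ turns the residuals in $I_s$, so it pays to lengthen them to some $t_s\gg\eps$. This turns the residuals in $I_{s-1}$, which are then lengthened as well, and so on. For $\mu=0$ the total cost is about
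\[
t_1^2+\frac{t_2^2}{t_1}+\cdots+\frac{t_s^2}{t_{s-1}}+\frac{\eps^2}{t_s},
\]
and balancing the terms gives $t_1=\eps^{\alpha_s}$.

\subsection{Other Sums of Norms and Regularization}\label{sec:general}

The construction of \S\ref{sec:order} applies to any function of the form \eqref{eq:f}, where the $A_i$ are linear maps between finite-dimensional Euclidean spaces and $J_0=\{i:a_i=0\}$. We derive Theorem~\ref{thm:main} from the following statement.

\begin{theorem}\label{thm:general}
Assume that $0$ is the unique minimizer of $f$. Let $\|b_i\|\le\eps$, $\|\tilde A_i-A_i\|\le\eps$ and $\mu\ge0$, and let $\tilde Z$ minimize
\[
\tilde f(Z)=\sum_{i\notin J_0}\|a_i+b_i+\tilde A_iZ\|+(1+\mu)\sum_{i\in J_0}\|b_i+\tilde A_iZ\|.
\]
If $s(b)\le s\le m$, then $\|\tilde Z\|\lesssim\eta_s(\eps,\mu)$, uniformly in $b$ and $\tilde A$. If $b=\eps\beta$ for a fixed $\beta$ of order $s\ge1$, then $\|\tilde Z\|\asymp\eta_s(\eps,\mu)$.
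\end{theorem}

After parametrizing the constraints, this covers group-sparse and isotropic total variation minimization subject to linear equations with a perturbed right-hand side. It improves the square-root rate for every instance with a unique solution.

It also covers the smoothed energy $F_\delta$ of \citet{ZL}, in which $\|r\|$ is replaced by $\|r\|^2/(2\delta)+\delta/2$ when $\|r\|<\delta$. Let $\hat Q_\delta$ minimize $F_\delta$. The gradient of the $i$th smoothed norm at $\hat Q_\delta x_i$ is $g_i=\hat Q_\delta x_i/\max(\|\hat Q_\delta x_i\|,\delta)$, and this is also a subgradient of the norm at $\hat Q_\delta x_i-\delta g_i$. Hence $\hat Q_\delta$ minimizes $\sum_i\|Qx_i-\delta g_i\|$, and Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:delta}
\|\hat Q_\delta-\hat Q\|\lesssim\delta^{\alpha_m}.
\end{equation}

\section{Near Recovery at the Threshold of Exact Recovery}\label{sec:threshold}

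We locate the threshold in \S\ref{sec:margin}, describe the typical behavior near it in \S\ref{sec:cubic}, and realize all exponents in \S\ref{sec:all}.

Fix a subspace $L^*$ of dimension $1\le d<D$, and let $P$ now be its projector. The inliers are $\X_1=\X\cap L^*$ and the outliers are $\X_0=\X\setminus L^*$. We assume that $\X$ is not contained in two hyperplanes. Let $\hat Q_0$ minimize $F$ over $\{Q\in\HH:QP=0\}$; it depends only on the outliers. As in condition (9) of \citet{ZL}, we assume that
\begin{equation}\label{eq:rank}
\ker\hat Q_0=L^*.
\end{equation}
Linear maps on $L^*$ are extended by zero to $L^{*\perp}$.

\subsection{Linear Stability Above the Threshold}\label{sec:margin}

The outliers determine
\[
c=F(\hat Q_0),\qquad K=\sum_{x\in\X_0}\frac{\hat Q_0x\,(Px)^T}{\|\hat Q_0x\|},\qquad M=cP-K,\qquad \Sigma=(M^TM)^{1/2}.
\]
Since $PK=0$, we have $\Sigma^2=c^2P+K^TK$. We write $\Sigma^{-1}$ for the inverse of $\Sigma$ on $L^*$, and define
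\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\sum_{x\in\X_1}\|R\Sigma^{-1}x\|:\ R\succeq0,\ R=PRP,\ \tr R=1\Big\}.
\end{equation}
This is itself a GMS problem, posed in $L^*$.

\begin{proposition}\label{prop:margin}
We have $\ker\hat Q=L^*$ if and only if $\gamma\ge1$. If $\gamma>1$, then $m=0$, so that $\|\tilde Q-\hat Q\|\lesssim\eps$ for $\mu\ge0$ and $\|\hat Q_\delta-\hat Q\|\lesssim\delta$. The recovery conditions (6) and (7) of \citet{ZL} imply $\gamma>1$.
\end{proposition}

Multiplying the inliers by a positive constant multiplies $\gamma$ by the same constant. Every data set with $\gamma>0$ is therefore obtained from one with $\gamma=1$ by the rescaling in \eqref{eq:noisy}, with margin $\mu=\gamma-1$.

\subsection{A Cubic Law for Inliers in General Position}\label{sec:cubic}

Assume that $\gamma=1$, that there are at least $2d$ inliers, and that any $d$ of them are linearly independent. The inliers are then not contained in two hyperplanes of $L^*$, so the minimizer $R$ in \eqref{eq:gamma} is unique. Put
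\[
S=\Sigma^{-1}R\Sigma^{-1},\qquad T=\hat Q^+KS.
\]
We show in \S\ref{sec:proofmargin} that $I_1$ consists of the inliers with $Sx_i\ne0$, and that $u_i$ is the direction of $MSx_i$ for these points. With $\Pi_i=I-u_iu_i^T$ and $\beta_i=\hat Q\xi_i$, let
\[
q_0(W)=\sum_{i\in I_0}\frac{\|\Pi_iWx_i\|^2}{\|\hat Qx_i\|},\qquad
q_1(Y)=\sum_{i\in I_1}\frac{\|\Pi_i(Yx_i+\beta_i)\|^2}{\|MSx_i\|},
\]
and define
\[
\kappa_0=\min\{q_0(W):W\in E,\ WP=MS\},\qquad
\kappa_1=\inf\{q_1(Y):Y\in E,\ G_1(AY+\beta)=h(\beta)\}.
\]
If $R$ has rank $d$, the constraint on $Y$ holds automatically, and both numbers are residuals of linear least squares problems.

\begin{theorem}\label{thm:cubic}
Under these assumptions, fix a noise $\xi$ such that no linear map sends $x_i$ to $P^\perp\xi_i$ for $d+1$ of the inliers. (Almost every noise has this property.) Then $s(\xi)=s(\X)=1$ and $\kappa_0,\kappa_1>0$. Let $\tau$ be the unique positive root of
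\begin{equation}\label{eq:cubic}
\kappa_0\tau^3+\mu\tau^2=\tfrac12\kappa_1\eps^2.
\end{equation}
As $(\eps,\mu)\to(0,0)$, with $\eps>0$ and $\mu$ of either sign,
\[
\tilde QP=\tau MS+o(\tau)\qquad\text{and}\qquad \tilde P-P=\tau\,(T+T^T)+o(\tau).
\]
\end{theorem}

There are three regimes. For $\mu\gg\eps^{2/3}$ we have $\tau\sim\eps\sqrt{\kappa_1/(2\mu)}$. In the window $|\mu|\lesssim\eps^{2/3}$ we have $\tau\asymp\eps^{2/3}$. Below the window, $\tau\sim|\mu|/\kappa_0$. The matrix $T$ does not depend on the noise, so the leading error is a bias that averaging over the noise cannot remove.

If $K\ne0$, then $T\ne0$ for almost every choice of inliers, rescaled so that $\gamma=1$. Indeed, applying an orthogonal map $U$ of $L^*$ to the points $\Sigma^{-1}x_i$ preserves Lebesgue measure and replaces $R$ by $URU^T$, and $K\Sigma^{-1}URU^T\ne0$ for almost every $U$.

\subsection{Every Exponent Occurs}\label{sec:all}

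By Theorem~\ref{thm:main}(iii), higher orders require linearly dependent inliers in nested proper subspaces of $L^*$. They require nothing special of the outliers.

\begin{theorem}\label{thm:all}
Let $\X_0\subset\R^D\setminus L^*$ be a finite set that is not contained in two hyperplanes, satisfies \eqref{eq:rank}, and has $K\ne0$. For every $1\le s\le d$ there is a set of $2d$ inliers such that $\ker\hat Q=L^*$, $s(\X)=s$ and, for almost every noise and $\mu\ge0$,
\[
\|\tilde Q-\hat Q\|\asymp\|\tilde P-P\|\asymp\eta_s(\eps,\mu).
\]
\end{theorem}

Such outliers exist for all $1\le d<D$. Take the vectors of $2D$ independent uniformly random orthonormal bases of $L^{*\perp}$, and add to each an independent standard Gaussian vector in $L^*$. The first-order condition gives $\hat Q_0=P^\perp/(D-d)$, and the other two requirements hold almost surely.

\section{Proofs of Theorems}\label{sec:proofs}

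We begin with the general setting of Theorem~\ref{thm:general}, on which the other results depend.

\subsection{Preliminary Estimates}

For $i\notin J_m$ let $\psi_i(r)=\|r\|-\langle u_i,r\rangle$, and let $\C_i=\{\lambda u_i:\lambda\ge0\}$ be its zero set. For $i\in J_m$ let $\C_i=\{0\}$. The identity $\|r-\|r\|u_i\|^2=2\|r\|\psi_i(r)$ and the inequality $\|r\|\le(\|r\|^2+\lambda^2)/(2\lambda)$ give
\begin{equation}\label{eq:psi}
\dist(r,\C_i)^2\le2\|r\|\psi_i(r),\qquad \psi_i(\lambda u_i+v)\le\frac{\|v\|^2}{2\lambda}\quad(\lambda>0).
\end{equation}
By definition,
\begin{equation}\label{eq:split}
G_j(r)=G_m(r)+\sum_{i\in J_j\setminus J_m}\psi_i(r_i).
\end{equation}
On the subspace where $A_iW=0$ for all $i\in J_j$, the function $G_j\circ A$ is linear and nonnegative, hence zero. Therefore
\begin{equation}\label{eq:translate}
G_j(r+AW)=G_j(r)\quad\text{whenever }A_iW=0\text{ for all }i\in J_j.
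\end{equation}
In particular, $G_m(AZ+b)$ is a continuous function of $(A_iZ)_{i\in J_m}$ and $b$. By the stopping rule, $G_m(AZ)>0$ unless all these $A_iZ$ vanish. Homogeneity and compactness give $G_m(AZ)\gtrsim\sum_{i\in J_m}\|A_iZ\|$. Since $G_m$ is Lipschitz and $h(b)\le G_m(b)\lesssim\|b\|$, it follows that
\begin{equation}\label{eq:coercive}
\sum_{i\in J_m}\|A_iZ\|\lesssim\big[G_m(AZ+b)-h(b)\big]+\|b\|.
\end{equation}
Also, \eqref{eq:split} shows that $\Z_j=\{Z:A_iZ\in\C_i\text{ for all }i\in J_j\}$.

We use two facts about the polyhedra $\mathcal A(J,p)=\{Z:A_iZ+p_i\in\C_i\text{ for all }i\in J\}$. The first is the error bound of \citet{Hoffman}: if $\mathcal A(J,p)$ is nonempty, then
\begin{equation}\label{eq:hoffman}
\dist(Z,\mathcal A(J,p))\lesssim\sum_{i\in J}\dist(A_iZ+p_i,\C_i),
\end{equation}
with a constant independent of $Z$ and $p$. The second is that the set of $p$ for which $\mathcal A(J,p)$ is nonempty is closed, because it is a finitely generated cone.

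\begin{lemma}\label{lem:bounded}
For every $b$ we have $s(b)\le m$. If $s(b)\le s\le m$, then $G_s(AZ+b)$ has a minimizer $Z_b$ with $\|Z_b\|\lesssim\|b\|$, uniformly in $b$.
\end{lemma}

\begin{proof}
As a function of $(A_iZ)_{i\in J_m}$, the quantity $G_m(AZ+b)$ is continuous and, by \eqref{eq:coercive}, coercive. This proves the first claim.

Let $Z^\circ$ be a minimizer at stage $s$. By \eqref{eq:split}, $G_m(AZ^\circ+b)=h(b)$ and $A_iZ^\circ+b_i\in\C_i$ for $i\in J_s\setminus J_m$. Set $p_i=b_i$ for these $i$, and $p_i=-A_iZ^\circ$ for $i\in J_m$. Then $\|p\|\lesssim\|b\|$ by \eqref{eq:coercive}. The polyhedron $\mathcal A(J_s,p)$ contains $Z^\circ$, and consists of minimizers by \eqref{eq:split} and \eqref{eq:translate}. Now apply \eqref{eq:hoffman} at $Z=0$.
\end{proof}

Given $b$ with $\|b_i\|\le\eps$, we associate with $Z$ the quantities
\[
r_i=a_i+b_i+A_iZ,\qquad \rho_j=\sum_{i\in J_j}\|r_i\|,\qquad \Phi=\sum_{i=1}^N\|r_i\|-f(0)-h(b),\qquad \Phi_0=\sum_{i\in I_0}\psi_i(r_i).
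\]
For each $0\le j\le m$, the excess $\Phi$ is a sum of nonnegative terms:
\begin{equation}\label{eq:Phi}
\Phi=\sum_{i\notin J_j}\psi_i(r_i)+\big[G_j(AZ+b)-h(b)\big].
\end{equation}
For $|\mu|\le1$, the perturbed energy is
\begin{equation}\label{eq:ftilde}
\tilde f(Z)-f(0)-h(b)=\Phi+\mu\rho_0+O(\eps\|Z\|).
\end{equation}

\begin{lemma}\label{lem:estimates}
Uniformly for $\|Z\|\le1$ and $\|b_i\|\le\eps\le1$:
\begin{enumerate}
\item[(a)] $\dist(r_i,\C_i)\le\sqrt{2\Phi\|r_i\|}$ for $i\notin J_m$, and $\rho_m\lesssim\Phi+\eps$;
\item[(b)] $\|Z\|\lesssim\eps+\sqrt\Phi$, and $\|Z\|\lesssim\eps+\rho_0+\sqrt{\Phi_0}$;
\item[(c)] $\dist(Z,\Z_j)+\rho_{j+1}\lesssim\sqrt{\Phi\rho_j}+\Phi+\eps$ for $0\le j<m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:Phi} with $j=m$, together with \eqref{eq:psi} and \eqref{eq:coercive}.

On the polyhedron $\mathcal A(\{1,\ldots,N\},a)$ we have $f(Z)=G_m(a+AZ)=f(0)$ by \eqref{eq:translate}. Since the minimizer is unique, this polyhedron is $\{0\}$. Thus \eqref{eq:hoffman} gives $\|Z\|\lesssim\eps+\sum_i\dist(r_i,\C_i)$. The first bound in (b) follows from (a), as $\Phi$ and the $r_i$ are bounded. For the second, use \eqref{eq:psi} on $I_0$ and $\dist(r_i,\C_i)\le\|r_i\|$ on $J_0$.

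For (c), apply \eqref{eq:hoffman} to $\Z_j=\mathcal A(J_j,0)$ and use (a). This bounds $\dist(Z,\Z_j)$. The maps $A_i$ with $i\in J_{j+1}$ vanish on $\Z_j$, so $\rho_{j+1}\lesssim\dist(Z,\Z_j)+\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proofgeneral}

As $(\eps,\mu)\to0$, the function $\tilde f$ converges to $f$ uniformly on the unit ball, and $f>f(0)$ on the unit sphere. By convexity, minimizers $\tilde Z$ exist and satisfy $\|\tilde Z\|\le1$ for small $\eps$ and $|\mu|$.

Define $t>0$ by $t(t+\mu)^{1-2^{-s}}=\eps$, so that $t\asymp\eta_s(\eps,\mu)$. Put
\[
\Lambda=t(t+\mu),\qquad t_j=t(t+\mu)^{1-2^{1-j}}\quad(1\le j\le s+1).
\]
Then, as $(\eps,\mu)\to0$,
\begin{equation}\label{eq:scales}
t_1=t,\qquad t_{s+1}=\eps,\qquad t_{j+1}^2=\Lambda t_j,\qquad t_{j+1}=o(t_j),\qquad \Lambda=o(\eps).
\end{equation}

\medskip\noindent\emph{Upper bound.}
Consider $Z^\circ=Z_b+\sum_{j=1}^st_jZ_j$, with $Z_b$ from Lemma~\ref{lem:bounded}. Its norm is $O(t)$. We evaluate \eqref{eq:Phi} at $Z^\circ$ with $j=s$. The bracket vanishes by \eqref{eq:translate}, because $A_iZ_l=0$ for $i\in J_s$ and $l\le s$. For $i\in I_0$ we have $r_i=a_i+O(t)$, so $\psi_i(r_i)\lesssim t^2\le\Lambda$ by \eqref{eq:psi}. For $i\in I_l$ with $1\le l\le s$, the map $A_i$ annihilates $Z_1,\ldots,Z_{l-1}$, so
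\[
r_i=t_l\|A_iZ_l\|u_i+O(t_{l+1}),\qquad \psi_i(r_i)\lesssim t_{l+1}^2/t_l=\Lambda.
\]
Hence $\Phi+\mu\rho_0\lesssim\Lambda$ at $Z^\circ$.

By \eqref{eq:ftilde}, $\Phi+\mu\rho_0\lesssim\Lambda+\eps\|\tilde Z\|$ at $\tilde Z$. Since $\eps^2\le\Lambda$, the first bound in Lemma~\ref{lem:estimates}(b) gives $\|\tilde Z\|\lesssim\sqrt\Lambda$. Therefore
\begin{equation}\label{eq:apriori}
\Phi(\tilde Z)\lesssim\Lambda,\qquad \rho_0(\tilde Z)\lesssim\min\{\sqrt\Lambda,\Lambda/\mu\}\lesssim t.
\end{equation}
We can thus choose $Z'$ with $\|Z'\|\lesssim t$ and $A_iZ'=A_i\tilde Z$ for all $i\in J_0$. The quantity $\rho_0$ is the same at $Z'$ and $\tilde Z$. By \eqref{eq:translate}, so is the bracket in \eqref{eq:Phi} for $j=0$. The inequality $\tilde f(\tilde Z)\le\tilde f(Z')$ then gives
\[
\Phi_0(\tilde Z)\le\Phi_0(Z')+O(\eps t+\eps\|\tilde Z\|)\lesssim t^2+\eps\|\tilde Z\|.
\]
The second bound in Lemma~\ref{lem:estimates}(b) yields $\|\tilde Z\|\lesssim t+(\eps\|\tilde Z\|)^{1/2}$, and so $\|\tilde Z\|\lesssim t$.

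\medskip\noindent\emph{Lower bound.}
Let $b=\eps\beta$ with $s=s(\beta)\ge1$. Using only $\|\tilde Z\|\le1$ and $\Phi(\tilde Z)\lesssim\Lambda$, we prove that
\begin{equation}\label{eq:rho}
\rho_0(\tilde Z)\gtrsim t.
\end{equation}
This suffices, since $\rho_0\lesssim\|\tilde Z\|+\eps$ and $\eps=o(t)$.

Suppose that $\rho_0=o(t)$ along a sequence $(\eps,\mu)\to0$. Lemma~\ref{lem:estimates}(c) gives $\rho_{j+1}\lesssim\sqrt{\Lambda\rho_j}+\eps$. By \eqref{eq:scales} and induction, $\rho_j=o(t_{j+1})$ for $0\le j\le s-1$. Lemma~\ref{lem:estimates}(a) then shows that
\[
\dist(r_i,\C_i)=o\big(\sqrt{\Lambda t_s}\big)=o(\eps)\quad(i\in J_{s-1}\setminus J_m),\qquad \rho_m=O(\eps).
\]
Let $Y=\tilde Z/\eps$. Along a subsequence, $A_iY$ converges to some $y_i$ for each $i\in J_m$, while $\dist(A_iY+\beta_i,\C_i)\to0$ for $i\in J_{s-1}\setminus J_m$. By the closedness property stated after \eqref{eq:hoffman}, there is $Y^*$ with
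\[
A_iY^*=y_i\quad(i\in J_m),\qquad A_iY^*+\beta_i\in\C_i\quad(i\in J_{s-1}\setminus J_m).
\]
Moreover, $0\le G_m(AY+\beta)-h(\beta)\le\Phi/\eps\to0$. This expression is a continuous function of $(A_iY)_{i\in J_m}$, so $G_m(AY^*+\beta)=h(\beta)$. By \eqref{eq:split}, also $G_{s-1}(AY^*+\beta)=h(\beta)$. The infimum in \eqref{eq:h} is thus attained at stage $s-1$, contrary to the definition of $s$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:general} with $b_i=\eps\hat Q\xi_i$ and $\tilde A_iZ=Z(x_i+\eps\xi_i)$. This proves (i) and (ii), except for the lower bound in (i) when $s(\X)=0$.

For that bound, suppose first that $\hat Q\ne I/D$. Rotate the data by an angle of order $\eps$ in the plane of two eigenvectors with different eigenvalues. This conjugates $\hat Q$ by the rotation, and so moves it by order $\eps$. If $\hat Q=I/D$, lengthen $x_1$ by $\eps$. The gradient of the new energy at $\hat Q$, within $\HH$, is $\eps$ times the traceless part of $x_1x_1^T/\|x_1\|^2$, which is nonzero. The gradient is uniformly Lipschitz near $\hat Q$, so $\|\tilde Q-\hat Q\|\gtrsim\eps$.

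For (iii), let $L_j$ be the span of $\{x_i\}_{i\in J_j}$. The matrix $Z_{j+1}$ annihilates $L_{j+1}$ but not $L_j$. Hence $\ker\hat Q\supseteq L_0\supsetneq\cdots\supsetneq L_m$, and $m\le d$.

Finally, suppose that $\{x_i\}_{i\in J_j}$ are independent, and let $\beta_i=\hat Q\xi_i$. There is a matrix $W=P^\perp WP$ with $Wx_i=-\beta_i$ for $i\in J_j$. Then $Y=W+W^T$ lies in $E$ and satisfies $A_iY+\beta_i=0$ on $J_j$. For every $Z\in E$,
\[
G_j(AZ+\beta)=G_j(A(Z-Y))+G_j(AY+\beta)\ge G_j(AY+\beta).
\]
Hence $s(\xi)\le j$. \qed

\subsection{Proof of Proposition~\ref{prop:margin}}\label{sec:proofmargin}

By \eqref{eq:rank}, the outlier part of $F$ is differentiable at $\hat Q_0$. Its derivative is
\[
\ell(Z)=\sum_{x\in\X_0}\frac{\langle\hat Q_0x,Zx\rangle}{\|\hat Q_0x\|}.
\]
On symmetric matrices with $ZP=0$, optimality of $\hat Q_0$ and $\ell(\hat Q_0)=c$ give $\ell(Z)=c\tr Z$. For $Z\in E$ it follows that
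\[
\ell(Z)=c\tr(P^\perp ZP^\perp)+\langle K,Z\rangle=-\langle M,Z\rangle.
\]
The matrix $V=M\Sigma^{-1}$ maps $L^*$ isometrically into $\R^D$. With $B=Z\Sigma$, the directional derivative of $F$ is
\begin{equation}\label{eq:derivative}
F'(\hat Q_0;Z)=\sum_{x\in\X_1}\|B\Sigma^{-1}x\|-\langle V,B\rangle.
\end{equation}
Let $|B|=(B^TB)^{1/2}$. The sum in \eqref{eq:derivative} is unchanged when $B$ is replaced by $|B|$, so it is at least $\gamma\tr|B|$. Expanding in an eigenbasis of $|B|$ shows that $\langle V,B\rangle\le\tr|B|$, with equality exactly when $B=V|B|$.

Conversely, for every $R\succeq0$ on $L^*$, the matrix $B=VR$ arises from some $Z\in E$. Indeed, we need $ZP=M\Sigma^{-1}R\Sigma^{-1}$. The resulting block $PZP=c\,\Sigma^{-1}R\Sigma^{-1}$ is symmetric, and the free block $P^\perp ZP^\perp$ can be chosen to make the trace zero.

Thus \eqref{eq:derivative} is nonnegative on $E$ if and only if $\gamma\ge1$, which proves the first claim. If $\gamma>1$, it is at least $(1-1/\gamma)\sum_{x\in\X_1}\|Zx\|$, so $m=0$. The linear bounds follow from Theorem~\ref{thm:main} and \eqref{eq:delta}. If $\gamma=1$, the equality cases give
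\begin{equation}\label{eq:cone}
\Z_0=\{Z\in E:\ ZP=\sigma M\Sigma^{-1}R\Sigma^{-1},\ \sigma\ge0,\ R\text{ a minimizer in \eqref{eq:gamma}}\}.
\end{equation}
This also verifies the description of $I_1$ in \S\ref{sec:cubic}.

Lastly, let $\mathcal P=\min\{\sum_{x\in\X_1}\|Qx\|:Q\in\HH,\ QP^\perp=0\}$. Conditions (6) and (7) of \citet{ZL} state that $\mathcal P/\sqrt2$ exceeds both
\[
\min_{v\in L^{*\perp},\,\|v\|=1}\ \sum_{x\in\X_0}|v^Tx|\qquad\text{and}\qquad\max_{v\in L^*,\,\|v\|=1}\ \sum_{x\in\X_0}|v^Tx|.
\]
The first number is at least $c$, as one sees by taking $Q=vv^T$. The second is at least $\|K\|$. So $\|\Sigma\|^2=c^2+\|K\|^2<\mathcal P^2$. For a minimizer $R$ in \eqref{eq:gamma}, we obtain $\gamma\ge\mathcal P\tr|R\Sigma^{-1}|\ge\mathcal P/\|\Sigma\|>1$. \qed

\medskip
We record a consequence of $PM=cP$ for the next two proofs:
\begin{equation}\label{eq:transversal}
\operatorname{range}(M)\cap L^{*\perp}=\{0\}.
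\end{equation}

\subsection{Proof of Theorem~\ref{thm:cubic}}

\noindent\emph{The order and the constants.}
The nonzero matrix $S$ annihilates the points indexed by $J_1$. By general position there are at most $d-1$ of them, and they are independent. Hence $|I_1|\ge d+1$, and $s(\X)\le1$ by Theorem~\ref{thm:main}(iii).

The minimum of the quadratic function $q_1$ over $E$ is attained. If it were zero, then for some $Y$ we would have $Yx_i+\hat Q\xi_i\in\operatorname{range}(M)$ for all $i\in I_1$. By \eqref{eq:transversal}, $\R^D=\operatorname{range}(M)\oplus L^{*\perp}$. Projecting onto the second summand and applying $\hat Q^+$ would express $P^\perp\xi_i$ as a linear function of $x_i$ on $I_1$, which is excluded. Hence $q_1$ is bounded away from zero and $\kappa_1>0$. A minimizer of $G_0(AY+\beta)$ would satisfy $q_1(Y)=0$ by \eqref{eq:split}, so $s(\xi)=1$.

Let $W_*$ attain $\kappa_0$. It lies in $\Z_0$ by \eqref{eq:cone}. If $\kappa_0=0$, then $A_iW_*$ is parallel to $a_i$ for every $i\in I_0$. This gives $f(\sigma W_*)=f(0)+\sigma G_0(AW_*)=f(0)$ for small $\sigma>0$, contradicting uniqueness. So $\kappa_0>0$. The positive root of \eqref{eq:cubic} is the unique minimizer of the strictly convex function
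\[
g(\sigma)=\tfrac12\kappa_0\sigma^2+\mu\sigma+\frac{\kappa_1\eps^2}{2\sigma},\qquad\sigma>0.
\]

\noindent\emph{Reduction to two cases.}
For $\mu<0$, compare $\tilde Z$ with the point $Z^\circ$ constructed in \S\ref{sec:proofgeneral} for $s=1$ and $\mu=0$. With $\bar t=\eps^{2/3}+|\mu|$, equation \eqref{eq:ftilde} gives $\Phi(\tilde Z)\lesssim\bar t^{\,2}+\bar t\,\|\tilde Z\|$. By Lemma~\ref{lem:estimates}(b),
\begin{equation}\label{eq:negative}
\|\tilde Z\|\lesssim\bar t,\qquad\Phi(\tilde Z)\lesssim\bar t^{\,2}.
\end{equation}
By passing to subsequences, it is enough to treat the two cases below. In each we show that $\|\tilde Z\|\lesssim\tau$ and $\tilde ZP=\tau MS+o(\tau)$. Both assertions of the theorem then follow, the second from \eqref{eq:kato} and $\hat Q^+M=-\hat Q^+K$. We use the expansion
\begin{equation}\label{eq:taylor}
\psi_i(\lambda u_i+v)=\frac{\|\Pi_iv\|^2}{2\lambda}+O\Big(\frac{\|v\|^3}{\lambda^2}\Big),\qquad\|v\|\le\lambda/2.
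\end{equation}

\noindent\emph{Case 1: $\mu\ge-C\eps^{2/3}$ for a fixed $C$.}
Let $t$ and $\Lambda$ be the scales of \S\ref{sec:proofgeneral} for $s=1$ and the parameter $\max(\mu,0)$. Then
\[
\tau\asymp t,\qquad \eps^2=\Lambda t,\qquad t^2+|\mu|t\lesssim\Lambda,\qquad\eps=o(t).
\]
By \S\ref{sec:proofgeneral} or \eqref{eq:negative}, $\|\tilde Z\|\lesssim t$ and $\Phi(\tilde Z)\lesssim\Lambda$. In particular, \eqref{eq:rho} holds. Lemma~\ref{lem:estimates}(c) with $j=0$ gives
\[
\tilde Z=W+\eps Y,\qquad W\in\Z_0,\qquad\|W\|\lesssim t,\qquad\|Y\|\lesssim1.
\]
By \eqref{eq:cone}, $WP=\sigma MS$ with $\sigma\ge0$. Since $\sum_{x\in\X_1}\|MSx\|=\gamma=1$, we have $\rho_0=\sigma+O(\eps)$, so $\sigma\asymp t$.

For any point of this form, \eqref{eq:ftilde}, \eqref{eq:Phi} with $j=1$, \eqref{eq:translate} and \eqref{eq:taylor} give
\begin{equation}\label{eq:expansion}
\tilde f(W+\eps Y)-f(0)-h(b)=\tfrac12q_0(W)+\mu\sigma+\frac{\eps^2q_1(Y)}{2\sigma}+\eps\big[G_1(AY+\beta)-h(\beta)\big]+o(\Lambda).
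\end{equation}
At $\tilde Z$, the bracket lies between $0$ and $\Phi/\eps=o(1)$. Every limit point of $Y$ is therefore admissible in the definition of $\kappa_1$, and $q_1(Y)\ge\kappa_1-o(1)$. Also $q_0(W)\ge\kappa_0\sigma^2$. Hence \eqref{eq:expansion} is at least $g(\sigma)-o(\Lambda)$ at $\tilde Z$.

Now evaluate \eqref{eq:expansion} at $\tau W_*+\eps Y_*$, where $Y_*$ is fixed and admissible, and $q_1(Y_*)$ is arbitrarily close to $\kappa_1$. Minimality of $\tilde Z$ gives $g(\sigma)\le g(\tau)+o(\Lambda)$. On the other hand, $g'(\tau)=0$ implies
\[
g(\sigma)-g(\tau)=\tfrac12\kappa_0(\sigma-\tau)^2+\frac{\kappa_1\eps^2(\sigma-\tau)^2}{2\sigma\tau^2}\gtrsim\Lambda\Big(\frac\sigma\tau-1\Big)^2.
\]
Thus $\sigma/\tau\to1$, and $\tilde ZP=\sigma MS+O(\eps)=\tau MS+o(\tau)$.

\medskip\noindent\emph{Case 2: $\mu/\eps^{2/3}\to-\infty$.}
Here $\tau\sim\sigma_0:=|\mu|/\kappa_0$. By \eqref{eq:negative} and Lemma~\ref{lem:estimates}(c), $\tilde Z=W+o(|\mu|)$, where $W\in\Z_0$, $\|W\|\lesssim|\mu|$ and $WP=\sigma MS$ with $\sigma\ge0$. Using $\Phi\ge\Phi_0$ and \eqref{eq:taylor}, we get
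\[
\tilde f(\tilde Z)-f(0)-h(b)\ge\tfrac12\kappa_0\sigma^2+\mu\sigma-o(\mu^2).
\]
At $\sigma_0W_*+\eps Y_*$ the corresponding value is $\frac12\kappa_0\sigma_0^2+\mu\sigma_0+o(\mu^2)$, because the terms in $I_1$ contribute $O(\eps^2/|\mu|)=o(\mu^2)$. Hence $\frac12\kappa_0(\sigma-\sigma_0)^2=o(\mu^2)$, and again $\sigma/\tau\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Choose an orthonormal basis $e_1,\ldots,e_d$ of $L^*$ with $K\Sigma^{-1}e_1\ne0$. The inliers are the $d$ pairs
\[
x_j^\pm=\tfrac12\Sigma(e_{j+1}\pm e_j)\quad(j<s),\qquad x_s^\pm=\pm\tfrac12\Sigma e_s,\qquad x_j^\pm=\pm\Sigma e_j\quad(j>s).
\]
The vectors $v_j=Ve_j$ are orthonormal. Put $w_j=Z\Sigma e_j$ and $\phi_j(w)=\|w\|-\langle v_j,w\rangle$. The derivative \eqref{eq:derivative} equals $\sum_{j=1}^dH_j$, where
\[
H_j=\begin{cases}
\frac12\phi_j(w_j+w_{j+1})+\frac12\phi_j(w_j-w_{j+1}),&j<s,\\
\phi_s(w_s),&j=s,\\
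\phi_j(w_j)+\|w_j\|,&j>s.
\end{cases}
\]
All terms are nonnegative, so $\hat Q=\hat Q_0$ and $\ker\hat Q=L^*$.

We claim that for $0\le k\le s$ the set $J_k$ consists of the pairs with $j>k$, and that $G_k(AZ)=\sum_{j>k}H_j$. This holds for $k=0$. Assume it for some $k<s$, and let $Z\in\Z_k$. Then $w_j=0$ for $j>s$, and $w_j$ is a nonnegative multiple of $v_j$ for $k<j\le s$. For $k<j<s$, the equation $H_j=0$ also makes $w_{j+1}$ parallel to $v_j$. Since $v_j\perp v_{j+1}$, this forces $w_{j+1}=0$. Therefore
\begin{equation}\label{eq:chain}
\Z_k=\{Z\in E:\ w_{k+1}=\lambda v_{k+1}\text{ for some }\lambda\ge0,\ \ w_j=0\text{ for }j>k+1\}.
\end{equation}
The value $\lambda=1$ occurs: take $B=Ve_{k+1}e_{k+1}^T$ in \S\ref{sec:proofmargin}. So $I_{k+1}$ is the pair $x_{k+1}^\pm$, with directions $\pm v_{k+1}$. Linearizing these two norms turns $H_{k+1}$ into zero, which proves the claim. For $k=s$, the equation $G_s(AZ)=0$ forces $w_j=0$ for all $j>s$. Hence $m=s$.

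Let $\xi^\pm$ be the noise on $x_s^\pm$, and suppose that $s(\xi)\le s-1$. By \eqref{eq:split}, a minimizer at stage $s-1$ makes both $\frac12w_s+\hat Q\xi^+$ and $-\frac12w_s+\hat Q\xi^-$ parallel to $v_s$. Their sum $\hat Q(\xi^++\xi^-)$ then lies in $\operatorname{range}(M)\cap L^{*\perp}$, and vanishes by \eqref{eq:transversal}. Consequently $s(\xi)=s$ whenever $P^\perp(\xi^++\xi^-)\ne0$. For such a noise, Theorem~\ref{thm:main} gives $\|\tilde Z\|\asymp t\asymp\eta_s(\eps,\mu)$, with $t$ as in \S\ref{sec:proofgeneral}.

It remains to estimate the subspace error. By \eqref{eq:apriori} and Lemma~\ref{lem:estimates}(c), $\dist(\tilde Z,\Z_0)=o(t)$. By \eqref{eq:chain} with $k=0$,
\[
\tilde ZP=\lambda M\Sigma^{-1}e_1e_1^T\Sigma^{-1}+o(t),
\]
where $\lambda\asymp t$ by \eqref{eq:apriori} and \eqref{eq:rho}. Since $\hat Q^+M\Sigma^{-1}e_1=-\hat Q^+K\Sigma^{-1}e_1\ne0$, equation \eqref{eq:kato} gives $\|\tilde P-P\|\asymp t$. \qed

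\section{Conclusion}\label{sec:conclusion}

The noise exponent of GMS is always a member of the sequence $1,2/3,4/7,\ldots$, and each member occurs. It is selected by the number of linearizations needed before the first-order problem has a solution. For inliers in general position only the first two exponents appear, and the cubic equation \eqref{eq:cubic} describes the passage between them.

Our proofs use the finiteness of the data through Hoffman's bound, so they leave open which exponents occur for the population version of GMS. It would also be useful to know how the constants depend on $N$, $D$ and $d$ under random models, and whether a similar classification holds for REAPER, whose semidefinite constraints are not covered by Theorem~\ref{thm:general}.

\end{document}
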